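# Covering along a Set of Irregular Directions: Collective Gfrerer Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Covering results based on Gfrerer regularity or metric 2-regularity need one direction in which the mapping is regular. We ask whether a set of directions can produce covering although each of them is irregular, and show that it can. For set-valued mappings with prox-regular graph, we characterize a collective version of Gfrerer regularity, including its exact constant: almost singular multipliers must not admit a continuous choice over the set of directions. If the directions also share a value of the inner second-order Studniarski derivative, covering with a square-root estimate follows. Without prox-regularity, the multiplier condition is not sufficient, even for Lipschitzian mappings. For smooth unconstrained equations, we prove two converse results. One characterizes the new property through solvability with a parabolic estimate. The other shows, under a Morse–Bott assumption, that it is the weakest second-order condition for covering a direction outside the range of the Jacobian. An example shows that the covering obtained here can be destroyed by continuous higher-order remainders, although it survives all smooth ones.

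**Keywords** Generalized Equation · Gfrerer Regularity · 2-Regularity · Prox-Regularity · Continuous Selection · Quadratic Mapping

**Mathematics Subject Classification (2010)** 47H04 · 49J53 · 55R25 · 90C31

## 1 Introduction

Let $\bar u$ be a solution to the *generalized equation*

$$S(u)\ni\bar y,$$

where $S:\mathbb R^n\rightrightarrows\mathbb R^m$ need not be metrically regular at $(\bar u,\bar y)$. We are interested in the right-hand sides near $\bar y$ for which a solution near $\bar u$ still exists.

Izmailov and Jelitte [13] address this issue by means of a directional regularity concept of Gfrerer [10], which is closely related to metric 2-regularity [14]. If $S$ has locally closed graph and is Gfrerer regular relative to $(w,0)$ with $w\ne0$, their Theorem 3 provides $\sigma,\rho,\gamma>0$ such that, for small $t>0$, the set

$$Y_t(w):=\big(S(\bar u+t(w+\sigma\mathbb B))\cap(\bar y+\rho t\mathbb B)\big)+\gamma t^2\mathbb B \tag{1}$$

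is covered from a directional neighborhood of $\bar u$. This gives square-root estimates for right-hand sides approaching $\bar y$ in a direction $x$, provided $x$ belongs to the inner second-order Studniarski derivative relative to $w$.

Many directions $w$ may be admissible for the same $x$, and this theory tests them one at a time. *Can the admissible directions produce covering together, when each of them fails the test?*

Consider, for instance, the quadratic mapping

$$Q(a,b,r):=\big(a\times b,\ \|a\|^2+\|b\|^2-r^2\big),\qquad (a,b,r)\in\mathbb R^3\times\mathbb R^3\times\mathbb R. \tag{2}$$

At every nontrivial zero of $Q$, the vectors $a$ and $b$ span a line, and any unit vector on that line yields a multiplier violating 2-regularity. However, these multipliers cannot be chosen continuously. We will see that, for this reason alone, every $C^2$ mapping with second-order Taylor polynomial $Q$ covers a whole neighborhood of $0$.

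Our main results, Theorems 1 and 2, turn this observation into a principle for mappings with prox-regular graph. We define Gfrerer regularity relative to an arbitrary compact set $W$ of nonzero directions, and characterize it through continuous families of multipliers. We then show that it implies covering of $\bigcap_{w\in W}Y_t(w)$.

Let us comment on earlier work. The covering theorems in [1,2,8,13], and the recent higher-order criteria in [17], rely on regularity in one selected direction. Conditions for the existence of regular zeros of quadratic mappings are given in [3]. In their absence, one can use degree theory [4] or, more generally, non-extendability of mappings into spheres [9]. Proposition 3 shows that our results cannot be obtained by treating the remainder merely as a small continuous perturbation.

The closest idea comes from bifurcation theory. There, the perturbation of a nondegenerate *manifold* of solutions to a smooth equation is reduced to finding zeros of a section of the cokernel bundle, see [18] and the account in [6]. We use this picture in Theorem 4 and Proposition 3. Theorems 1–3 need neither a manifold of directions nor a constant rank, so no such reduction is available for them.

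Section 2 collects notation. Section 3 introduces and characterizes collective Gfrerer regularity, and Section 4 contains the covering results. Point-based criteria for smooth equations with convex constraints follow in Section 5. Section 6 presents converse results for unconstrained equations, and Section 7 compares our findings with other approaches.

## 2 Basic Definitions

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\inf\varnothing:=+\infty$. As in [13], we put

$$K_{\varepsilon,\delta}(\xi;\eta):=\xi+(\operatorname{cone}(\eta+\delta\mathbb B)\cap\varepsilon\mathbb B),$$

so that $K_{\varepsilon,\delta}(\xi;0)=\xi+\varepsilon\mathbb B$. The limiting normal cone to a set $C$ is denoted by $N_C$, and the coderivative of $S$ is

$$D^*S(u|y)(\lambda):=\{v\mid (v,-\lambda)\in N_{\operatorname{gph}S}(u,y)\}.$$

A set $C$ is *prox-regular* at $\bar\zeta\in C$, cf. [15,16], if there are $R,L>0$ such that $C\cap(\bar\zeta+R\mathbb B)$ is closed and

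$$\nu^\top(\zeta'-\zeta)\le \frac L2\|\nu\|\,\|\zeta'-\zeta\|^2\qquad\forall\zeta,\zeta'\in C\cap(\bar\zeta+R\mathbb B),\ \forall\nu\in N_C(\zeta). \tag{3}$$

For example, let $S=F+\Gamma$, where $F$ has a locally Lipschitzian derivative and $\operatorname{gph}\Gamma$ is closed and convex. Then $\operatorname{gph}S$ is prox-regular at each of its points. Indeed, $v\in D^*S(u|y)(\lambda)$ means that $(v-F'(u)^\top\lambda,-\lambda)$ is normal to $\operatorname{gph}\Gamma$ at $(u,y-F(u))$. Hence, for $(u',y')\in\operatorname{gph}S$,

$$v^\top(u'-u)-\lambda^\top(y'-y)\le-\lambda^\top\big(F(u')-F(u)-F'(u)(u'-u)\big),$$

which gives (3). This class contains $F+\Delta_\Omega$ for closed convex $\Omega$, where $\Delta_\Omega(u)$ equals $\{0\}$ on $\Omega$ and is empty elsewhere.

The *inner second-order Studniarski derivative* $\mathscr D^2_{\rm in}S(\bar u|\bar y)(w)$ consists of all $x$ such that

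$$\forall t_k\searrow0\ \ \exists(w^k,x^k)\to(w,x):\quad \bar y+t_k^2x^k\in S(\bar u+t_kw^k)\ \ \forall k.$$

This is condition (14) in [13].

Finally, $S$ is *Gfrerer regular* at $(\bar u,\bar y)$ relative to $(w,0)$ if there are $\varepsilon,\delta,c>0$ with

$$\operatorname{dist}[u,S^{-1}(y)]\cdot\|u-\bar u\|\le c\cdot\operatorname{dist}[y,S(u)]$$

whenever $(u,y)\in K_{\varepsilon,\delta}((\bar u,\bar y);(w,0))$ and $\operatorname{dist}[y,S(u)]\le\delta\|u-\bar u\|^2$.

## 3 Collective Gfrerer Regularity

In this section and the next, $(\bar u,\bar y)\in\operatorname{gph}S$ is fixed, and $W\subset\mathbb R^n\setminus\{0\}$ is nonempty and compact. For $t,\delta>0$, a *$(t,\delta)$-family* is a continuous mapping $(u,y):W\to\mathbb R^n\times\mathbb R^m$ with

$$\|u(w)-\bar u-tw\|\le\delta t,\qquad\|y(w)-\bar y\|\le\delta t\qquad\forall w\in W.$$

**Definition 1** The mapping $S$ is *collectively Gfrerer regular* at $(\bar u,\bar y)$ relative to $W$, with a constant $c>0$, if there are $\delta,\tau>0$ such that

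$$t\cdot\inf_{w\in W}\operatorname{dist}[u(w),S^{-1}(y(w))]\le c\cdot\sup_{w\in W}\operatorname{dist}[y(w),S(u(w))] \tag{4}$$

holds for all $t\in(0,\tau]$ and all $(t,\delta)$-families for which the supremum in (4) is at most $\delta t^2$.

In words, a continuous family of approximate solutions must have at least one member close to an exact solution. For $W=\{w\}$ and $\delta<\|w\|/2$, the numbers $t$ and $\|u-\bar u\|$ are comparable, so we recover Gfrerer regularity relative to $(w,0)$.

For the dual description, call a continuous mapping $(u,y,\lambda,v)$ on $W$ a *$(t,\delta)$-multiplier family* if $(u,y)$ is a $(t,\delta)$-family and

$$y(w)\in S(u(w)),\qquad\|\lambda(w)\|=1,\qquad v(w)\in D^*S(u(w)|y(w))(\lambda(w))\qquad\forall w\in W.$$

Let $\operatorname{Reg}_{t,\delta}(W)$ be the infimum of $\max_{w\in W}\|v(w)\|$ over all such families, and put

$$\mu(W):=\sup_{\delta>0}\ \liminf_{t\searrow0}\frac{\operatorname{Reg}_{t,\delta}(W)}{t}.$$

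If the least singular value function of [14] vanishes at $(\bar u,\bar y)$, then $\mu(\{w\})$ is its subderivative there relative to $(w,0)$. Restricting families to one point gives $\mu(W)\ge\sup_{w\in W}\mu(\{w\})$. We are interested in the case where the left-hand side is positive and the right-hand side is zero.

**Theorem 1** *Let $\operatorname{gph}S$ be prox-regular at $(\bar u,\bar y)$. The following are equivalent:*

*(a) $S$ is collectively Gfrerer regular at $(\bar u,\bar y)$ relative to $W$.*

*(b) It holds that $\mu(W)>0$.*

*In this case, the infimum of the constants $c$ in Definition 1 equals $1/\mu(W)$.*

For one direction, criteria of this type are usually derived from Ekeland's principle. That principle does not provide points depending continuously on a parameter, so we use the following substitute.

**Lemma 1** *Let $\operatorname{gph}S$ be prox-regular at $\bar\zeta=(\bar u,\bar y)$ with constants $R,L$, and let $(u,y):W\to\bar\zeta+\frac R2\mathbb B$ be continuous. Let $\psi=\psi_0+3L\|\cdot\|^2$, where $\psi_0:\mathbb R^n\to[0,\infty)$ is convex and continuously differentiable. Suppose that $r,d,b>0$ satisfy $2Lr<1$, $d+r\le R/2$, $b\le1$, and*

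$$\psi(\xi)\le r\quad\Longrightarrow\quad\|\xi\|\le d,\quad\|\nabla\psi(\xi)\|\le b.$$

*Assume that, for each $w\in W$, the function*

$$f_w(p,z):=\|z-y(w)\|+\psi(p-u(w))$$

*takes a value at most $r$ on $\operatorname{gph}S$. Then at least one of the following holds:*

*(i) There is $w\in W$ with $y(w)\in S(u(w)+d\mathbb B)$.*

*(ii) There are continuous mappings $p,z,\lambda,v$ on $W$ that satisfy, pointwise,*

$$z\in S(p),\quad v\in D^*S(p|z)(\lambda),\quad\|\lambda\|=1,\quad\|p-u\|\le d,\quad\|z-y\|\le r,\quad\|v\|\le b.$$

*Proof* Suppose that (i) fails, and fix $w$. The set $\{f_w\le r\}$ lies in $\bar\zeta+R\mathbb B$, so $f_w$ attains its minimum on $\operatorname{gph}S$. Every minimizer $(p,z)$ satisfies $\|p-u(w)\|\le d$, and therefore $a:=\|z-y(w)\|\in(0,r]$. Thus $f_w$ is differentiable at $(p,z)$. With

$$\lambda:=\frac{z-y(w)}{a},\qquad v:=-\nabla\psi(p-u(w)), \tag{5}$$

the optimality condition reads $\nu:=(v,-\lambda)\in N_{\operatorname{gph}S}(p,z)$. We have $\|v\|\le b$ and $\|\nu\|\le2$.

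We claim that the minimizer is unique. Let $(p',z')$ be another one, with corresponding $a'$ and $\lambda'$. Put $\Delta p:=p'-p$, $\Delta z:=z'-z$, and

$$D:=a'-a-\lambda^\top\Delta z=a'(1-\lambda^\top\lambda')\ge0.$$

The function $\psi$ is Lipschitzian with constant $1$ on the convex set $\{\psi\le r\}$. Equality of the two minimal values thus gives $|a'-a|\le\|\Delta p\|$, and hence

$$\|\Delta z\|^2=(a'-a)^2+2aD\le\|\Delta p\|^2+2rD.$$

Convexity of $\psi_0$ and (3) now yield

$$\begin{aligned}0=f_w(p',z')-f_w(p,z)&\ge D+3L\|\Delta p\|^2-\nu^\top(\Delta p,\Delta z)\\&\ge D+3L\|\Delta p\|^2-L(\|\Delta p\|^2+\|\Delta z\|^2)\\&\ge(1-2Lr)D+L\|\Delta p\|^2.\end{aligned}$$

So $D=0$ and $\Delta p=0$, and then $\Delta z=0$, as claimed.

Denote the minimizer by $(p(w),z(w))$. These points lie in the compact set $\operatorname{gph}S\cap(\bar\zeta+R\mathbb B)$. If $w^k\to w$, every accumulation point of $(p(w^k),z(w^k))$ minimizes $f_w$. By uniqueness, $p$ and $z$ are continuous, and by (5) so are $\lambda$ and $v$. This is (ii). □

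*Proof of Theorem 1* Assume (b), and take $0<\kappa<\kappa'<\mu(W)$. There are $\delta_0>0$ and $\tau_0\in(0,1]$ with

$$\operatorname{Reg}_{t,\delta_0}(W)>\kappa't\qquad\forall t\in(0,\tau_0]. \tag{6}$$

Choose $\delta>0$ with $\delta(2+2/\kappa)\le\delta_0$ and $\kappa+12L\delta/\kappa\le\kappa'$. Let $t$ be small, and consider a $(t,\delta)$-family for which the supremum $r$ in (4) is at most $\delta t^2$. The distances in this supremum are attained by local closedness, so (4) is trivial for $r=0$.

For $r>0$ and $\theta\in(0,1]$, define

$$\psi_0(\xi):=\sqrt{\kappa^2t^2\|\xi\|^2+\theta^2r^2}-\theta r.$$

Then $\psi(0)=0$, and $\psi(\xi)\le r$ implies

$$\|\xi\|\le d:=\frac{(1+\theta)r}{\kappa t}\le\frac{2\delta t}{\kappa},\qquad\|\nabla\psi(\xi)\|\le\kappa t+6Ld\le\kappa't=:b.$$

Lemma 1 therefore applies for all $t$ below a threshold independent of $\theta$ and of the family. Alternative (ii) would give a $(t,\delta_0)$-multiplier family contradicting (6). Hence (i) holds. Letting $\theta\searrow0$, we obtain (4) with $c=1/\kappa$.

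Conversely, assume (a) with constants $c,\delta,\tau$. Fix a small $t>0$ and a $(t,\delta/2)$-multiplier family $(u,y,\lambda,v)$. For small $s>0$, the pair $(u,y-s\lambda)$ is a $(t,\delta)$-family for which the supremum in (4) is at most $s\le\delta t^2$. So there are $w$ and $u'$, depending on $s$, with

$$y(w)-s\lambda(w)\in S(u'),\qquad\|u'-u(w)\|\le cs/t+s^2.$$

Applying (3) with the normal $(v(w),-\lambda(w))$ gives $v(w)^\top(u'-u(w))+s\le O(s^2)$. Divide by $s$ and let $s\searrow0$ to find $\max_W\|v\|\ge t/c$. Thus $\mu(W)\ge1/c$. Together with the first part, this also identifies the infimum of the constants. □

## 4 Main Covering Results

The next result is the collective counterpart of [13, Theorem 3]. It requires no continuous choice of approximate solutions.

**Theorem 2** *Let $\operatorname{gph}S$ be prox-regular at $(\bar u,\bar y)$, and let $S$ be collectively Gfrerer regular there relative to $W$. Then, for any $\alpha>0$, there are $\sigma,\rho,\gamma,\tau>0$ such that the sets in (1) satisfy*

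$$\bigcap_{w\in W}Y_t(w)\subset S(\bar u+t(W+\alpha\mathbb B))\qquad\forall t\in[0,\tau].$$

*Proof* By Theorem 1, (6) holds with some $\kappa',\delta_0,\tau_0>0$. Choose $\sigma>0$ with $2\sigma\le\min\{\alpha,\delta_0\}$ and $12L\sigma\le\kappa'$. Put $\gamma:=9L\sigma^2$ and $\rho:=\delta_0/2$.

The case $t=0$ is trivial. Let $t>0$ be small, and let $y$ belong to the intersection. We apply Lemma 1 with $u(w):=\bar u+tw$, $y(w):=y$, $\psi_0:=0$, and

$$r:=12L\sigma^2t^2,\qquad d:=2\sigma t,\qquad b:=12L\sigma t.$$

This is possible since $y\in Y_t(w)$ provides a point of $\operatorname{gph}S$ at which $f_w\le\gamma t^2+3L\sigma^2t^2=r$.

In alternative (ii), we would have $\|z(w)-\bar y\|\le r+\gamma t^2+\rho t\le\delta_0t$. Then $(p,z,\lambda,v)$ would be a $(t,\delta_0)$-multiplier family contradicting (6). So (i) holds, which proves the claim. □

**Corollary 1** *Under the assumptions of Theorem 2, let $x\in\mathscr D^2_{\rm in}S(\bar u|\bar y)(w)$ for all $w\in W$. Then, for any $\alpha>0$, there are $\beta,\tau,\varepsilon,c>0$ with*

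$$\bar y+t^2(x+\beta\mathbb B)\subset S(\bar u+t(W+\alpha\mathbb B))\qquad\forall t\in[0,\tau], \tag{7}$$

$$\operatorname{dist}[\bar u,S^{-1}(z)]\le c\sqrt{\|z-\bar y\|}\qquad\forall z\in K_{\varepsilon,\beta}(\bar y;x). \tag{8}$$

*In particular, a whole neighborhood of $\bar y$ is covered if $x=0$.*

*Proof* Take $\sigma,\rho,\gamma$ from Theorem 2, and a finite $\sigma/2$-net $\{w^i\}\subset W$. For all small $t>0$ and each $i$, there is $x^i\in x+\frac\gamma2\mathbb B$ with

$$\bar y+t^2x^i\in S\big(\bar u+t(w^i+\tfrac\sigma2\mathbb B)\big)\cap(\bar y+\rho t\mathbb B).$$

Hence $\bar y+t^2(x+\frac\gamma2\mathbb B)\subset Y_t(w)$ for every $w\in W$, and (7) holds for any $\beta\le\gamma/2$.

If $x\neq0$, we also require $\beta<\|x\|$. Any $z\in K_{\varepsilon,\beta}(\bar y;x)$ then belongs to $\bar y+t^2(x+\beta\mathbb B)$ with $t^2\le\|z-\bar y\|/(\|x\|-\beta)$. If $x=0$, we can take $t^2=\|z-\bar y\|/\beta$. Since $W$ is bounded, (8) follows for small $\varepsilon$. □

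For one direction, closedness of the graph suffices in [13]. For a set of directions, the condition $\mu(W)>0$ is not sufficient even for single-valued Lipschitzian mappings.

*Example 1* Identify $\mathbb C$ with $\mathbb R^2$, put $\varphi(a):=a^2/|a|$ with $\varphi(0):=0$, and define $S:\mathbb C^3\to\mathbb R\times\mathbb C^2$ by

$$S(\zeta,a,b):=\big(|\zeta|^2,\ \ |\zeta|\varphi(a)-|\zeta|^2\zeta,\ \ |\zeta|b-\zeta\bar b+|\zeta|^2a\big).$$

Take $(\bar u,\bar y)=(0,0)$, $W:=\{(\zeta,0,0)\mid|\zeta|=1\}$, and $x:=(1,0,0)$. Then $S(tw)=t^2x+O(t^3)$ uniformly on $W$.

For $\zeta\ne0$, the mapping $b\mapsto|\zeta|b-\zeta\bar b$ is $2|\zeta|$ times the orthogonal projector onto $(\mathbb R\sqrt\zeta)^\perp$. If $S(\zeta,a,b)=t^2x$ with $t>0$, the second component forces $0\ne a\in\mathbb R\sqrt\zeta$. But then the third component cannot vanish. So $S^{-1}(t^2x)=\varnothing$, and both (4) and (7) fail.

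Nevertheless, $\mu(W)>0$. Near $0$, and for $\zeta\ne0$, every regular subgradient $v$ of $\lambda^\top S$ with $\|\lambda\|=1$ satisfies

$$\begin{gathered}2|\zeta||\lambda_1|\le\|v\|+|a|+2|b|+O(|\zeta|^2+|\zeta||a|),\\ |\zeta||\lambda_2|\le\|v\|+|\zeta|^2,\qquad 2|\zeta|\operatorname{dist}[\lambda_3,\mathbb R\sqrt\zeta]\le\|v\|.\end{gathered}$$

These estimates follow by varying $\zeta$, $a$, and $b$, respectively. For the second, note that $\varphi'(a)$ has singular values $1$ and $2$ when $a\neq0$. At $a=0$, no regular subgradient exists unless $\lambda_2=0$, because $\varphi$ is even, positively homogeneous, and onto.

By the scalarization formula [16, Proposition 9.24], the estimates pass to the coderivative. If $\delta$, $t$, and $\max_W\|v\|/t$ are small for a multiplier family, then $\lambda_3$ has a nonzero projection onto $\mathbb R\sqrt\zeta$ throughout $W$. This gives a continuous branch of $\sqrt\zeta$ along a loop winding once around $0$, which is impossible. □

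## 5 Covering on a Convex Set for a Single-Valued Mapping

We turn to the constrained equation

$$F(u)=0,\qquad u\in\Omega,$$

where $\Omega$ is closed and convex, and $F$ is $C^2$ near a solution $\bar u$. The mapping $S=F+\Delta_\Omega$ has prox-regular graph at $(\bar u,0)$, so it remains to verify $\mu(W)>0$. We write $A:=F'(\bar u)$ and $H:=F''(\bar u)$, and let $H[w]$ denote the linear mapping $\xi\mapsto H[w,\xi]$.

Expanding $F(\bar u+tw+t^2\eta)$ shows that

$$\tfrac12H[w,w]+A\operatorname{cone}(\Omega-\bar u)\subset\mathscr D^2_{\rm in}S(\bar u|0)(w)\qquad\forall w\in\ker A\cap\operatorname{cone}(\Omega-\bar u). \tag{9}$$

**Proposition 1** *In the setting of this section, let $W\subset\mathbb R^n\setminus\{0\}$ be nonempty and compact. Put $D:=(\Omega-\bar u)\cap\mathbb B$ and*

$$C(w):=AD+H[w](\ker A\cap D).$$

*Let $\varepsilon>0$ be such that every continuous $g:W\to\varepsilon\mathbb B$ satisfies $g(w)\in C(w)$ for at least one $w\in W$. Then $\mu(W)\ge\varepsilon$.*

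*Proof* Consider a $(t,\delta)$-multiplier family with $\max_W\|v\|=\kappa t$. Only the case $\kappa\le\varepsilon$ needs attention. We omit the argument $w$. For fixed $\delta$, all remainders below are uniform in $w$ and in the family.

We have $v-F'(u)^\top\lambda\in N_\Omega(u)$, $\|F(u)\|\le\delta t$, and $F'(u)(u-\bar u)=F(u)+O(t^2)$. Testing the normal against $\bar u+\xi-u$ gives

$$\lambda^\top F'(u)\xi\ge-(\kappa+\delta)t-O(t^2)\qquad\forall\xi\in D.$$

Since $\|F'(u)-A-tH[w]\|\le\|H\|\delta t+o(t)$, it follows that

$$\lambda^\top A\eta\ge-O(t),\qquad\lambda^\top H[w,\xi]\ge-\kappa-(1+\|H\|)\delta-o(1)$$

for all $\eta\in D$ and $\xi\in\ker A\cap D$. By assumption, $-\varepsilon\lambda(w)\in C(w)$ for some $w$. Adding the two estimates at this $w$ yields $\kappa\ge\varepsilon-(1+\|H\|)\delta-o(1)$. Let $t\searrow0$, and then $\delta\searrow0$. □

For $W=\{w\}$ and polyhedral $\Omega$, the existence of such an $\varepsilon$ is exactly the primal 2-regularity condition (36) in [13].

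*Example 2* Let $F(u)=u_1u_2$, $\Omega=\mathbb R_+\times\mathbb R^2$, $\bar u=0$, and $W=\{(0,s,1)\mid|s|\le1\}$. At $tw$, any $\lambda=\pm1$ with $\lambda s\ge0$ satisfies $0\in D^*S(tw|0)(\lambda)$. So $\mu(\{w\})=0$ for all $w\in W$. However, $C(w)=s[0,1]$, and every continuous $g:W\to[-\frac12,\frac12]$ equals $s/2$ somewhere. Thus $\mu(W)\ge\frac12$. □

From now on, let $\Omega=\mathbb R^n$ and $\bar u=0$. Let $A^+$ be the pseudoinverse of $A$, and $\Pi$ the orthogonal projector onto $\ker A^\top$. Define

$$Q:\ker A\to\ker A^\top,\qquad Q(w):=\tfrac12\Pi H[w,w],$$

$$Z_x:=\{w\in\ker A\setminus\{0\}\mid Q(w)=\Pi x\},\qquad\Lambda(w):=\{\lambda\in\ker A^\top\mid Q'(w)^\top\lambda=0\}.$$

By (9), we have $x\in\mathscr D^2_{\rm in}F(0|0)(w)$ for all $w\in Z_x$. The usual 2-regularity of $F$ in a direction $w\in\ker A$ means $\Lambda(w)=\{0\}$.

**Proposition 2** *Let $\Omega=\mathbb R^n$, and let $W\subset\ker A\setminus\{0\}$ be nonempty and compact. Then*

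$$\mu(W)=\inf\Big\{\max_{w\in W}\|Q'(w)^\top\lambda(w)\|\ \Big|\ \lambda:W\to\ker A^\top\text{ continuous},\ \|\lambda(\cdot)\|\equiv1\Big\}. \tag{10}$$

*If $\dim\Lambda(\cdot)$ is locally constant on $W$, then $\mu(W)>0$ if and only if $\Lambda$ has no continuous nowhere vanishing selection on $W$.*

*Proof* Given $\lambda$ as in (10), put $\lambda_t(w):=\lambda(w)-t(A^+)^\top H[w]^\top\lambda(w)$. Then, uniformly on $W$,

$$F(tw)=O(t^2),\qquad F'(tw)^\top\lambda_t(w)=tQ'(w)^\top\lambda(w)+o(t).$$

Normalizing $\lambda_t$ produces multiplier families that prove "$\le$".

Now let $\mu(W)<\kappa<\infty$. For each $\delta>0$, there are $(t,\delta)$-multiplier families with arbitrarily small $t$ and $\|F'(u)^\top\lambda\|\le\kappa t$. For these, $A^\top\lambda=O(t)$. Hence $\hat\lambda:=\Pi\lambda/\|\Pi\lambda\|$ is well defined and continuous, and $\hat\lambda=\lambda+O(t)$. Testing $F'(u)^\top\lambda$ against unit vectors in $\ker A$ gives

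$$\|Q'(w)^\top\hat\lambda(w)\|\le\kappa+\|H\|\delta+o(1).$$

This proves "$\ge$".

A continuous nowhere vanishing selection of $\Lambda$ makes (10) zero. Conversely, under the dimension assumption, the projector onto $\Lambda(w)$ is continuous, and the positive singular values of $Q'(w)$ are bounded away from zero on $W$. If (10) is zero, projecting a nearly optimal $\lambda(w)$ onto $\Lambda(w)$ therefore gives such a selection. □

## 6 Converse Results for Unconstrained Equations

We now regard $A$ and $H$ as given. A mapping $F$ *has the data* $(A,H)$ if it is $C^2$ near $0$ with $F(0)=0$, $F'(0)=A$, and $F''(0)=H$. By (10), the number $\mu(W)$ for $W\subset\ker A$ depends only on these data.

The first converse needs no structural assumption on $W$. It characterizes collective regularity by the existence of solutions of the form $tw(t)+O(t^2)$ with $w(t)\in W$.

**Theorem 3** *For $x\in\mathbb R^m$ and a nonempty compact set $W\subset Z_x$, the following are equivalent:*

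*(a) It holds that $\mu(W)>0$.*

*(b) Every $C^2$ mapping $F$ with $F(u)=Au+\frac12H[u,u]+O(\|u\|^3)$ satisfies*

$$\inf_{w\in W}\operatorname{dist}[tw,F^{-1}(t^2x)]=O(t^2)\qquad\text{as }t\searrow0.$$

*Proof* Put $\eta(w):=A^+(x-\frac12H[w,w])$, so that $A\eta(w)+\frac12H[w,w]=x$ on $W$. The family $u(w):=tw+t^2\eta(w)$, $y(w):=t^2x$ has residual $O(t^3)$. Under (a), Theorem 1 and (4) thus give (b).

Suppose that $\mu(W)=0$. By (10), there are continuous $\lambda_j:W\to\ker A^\top$ of unit norm with $\|Q'(w)^\top\lambda_j(w)\|\le1/j$. Fix a compact neighborhood $K$ of $W$ with $0\notin K$. Choose $C^\infty$ mappings $g_j:\mathbb R^n\to\ker A^\top$, supported in $K$, with $\|g_j\|\le2$ and $\lambda_j^\top g_j\ge\frac12$ on $W$.

Let $t_j\searrow0$ so fast that the sets $t_jK$ are disjoint and $t_j\|g_j\|_{C^2}\to0$. With $M:=\max_W\|H[w,\eta(w)]\|$, define

$$F(u):=Au+\tfrac12H[u,u]+2(M+1)\sum_jt_j^3g_j(u/t_j).$$

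The sum is $O(\|u\|^3)$, its derivative is $o(\|u\|)$, and its second derivative tends to $0$ as $u\to0$. So $F$ is admissible in (b).

If (b) held, there would be $w^j\in W$ and bounded $\eta^j$ with $F(t_jw^j+t_j^2\eta^j)=t_j^2x$. For large $j$, this equation reads

$$A(\eta^j-\eta(w^j))+t_jH[w^j,\eta^j]+2(M+1)t_jg_j(w^j+t_j\eta^j)=O(t_j^2). \tag{11}$$

In particular, $\eta^j-\eta(w^j)$ is within $O(t_j)$ of $\ker A$, whence $\lambda_j(w^j)^\top H[w^j,\eta^j]\ge-M-o(1)$. Multiplying (11) by $\lambda_j(w^j)^\top/t_j$ now gives $-M+(M+1)\le o(1)$, a contradiction. □

The second converse concerns covering without any estimate. We call the zero set $Z$ of a $C^\infty$ mapping $P$ *clean* (the Morse–Bott condition) if it is a $C^\infty$ submanifold with tangent space $\ker P'(w)$ at each $w\in Z$. It may be empty, and its components may have different dimensions. The spaces $\ker P'(w)^\top$ then form a smooth vector bundle over each component, the *cokernel bundle*.

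**Lemma 2** *If the zero set $Z$ of $P$ is clean, there are an open neighborhood $N$ of $Z$ and a $C^\infty$ retraction $\pi:N\to Z$ with the following property: for $v\in N$, the orthogonal projection of $P(v)$ onto $\operatorname{im}P'(\pi(v))$ vanishes only if $v\in Z$.*

*Proof* Let $\pi$ be the normal projection in a tubular neighborhood of $Z$. Then $v-\pi(v)\perp\ker P'(\pi(v))$, and

$$P(v)=P'(\pi(v))(v-\pi(v))+O(\|v-\pi(v)\|^2).$$

Near each point of $Z$, the norm of the first term is at least a positive multiple of $\|v-\pi(v)\|$. It remains to shrink the neighborhood. □

**Theorem 4** *Let $x\notin\operatorname{im}A$, and assume that $Z_x$ is clean as the zero set of $Q-\Pi x$. The following are equivalent:*

*(a) It holds that $\mu(W)>0$ for some nonempty compact $W\subset Z_x$.*

*(b) The mapping $\Lambda$ has no continuous nowhere vanishing selection on $Z_x$.*

*(c) For every $F$ with the data $(A,H)$, there are $\varepsilon,\beta,c>0$ such that $\operatorname{dist}[0,F^{-1}(z)]\le c\sqrt{\|z\|}$ for all $z\in K_{\varepsilon,\beta}(0;x)$.*

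*(d) For every $C^\infty$ mapping $F$ with the data $(A,H)$, and every neighborhood $U$ of $0$, the set $F(U)$ contains $sx$ for some $s>0$.*

*Proof* Corollary 1 gives (a)⇒(c), and (c)⇒(d) is clear.

Assume (b). Then $Z_x$ is a nonempty real algebraic set. By the conic structure of semialgebraic sets at infinity [5, Section 9.3], its intersection $W$ with a large closed ball is a deformation retract of $Z_x$. By homotopy invariance of vector bundles [12, Chapter 4], $\Lambda$ is isomorphic to the pullback of $\Lambda|_W$ under the retraction. So $\Lambda|_W$ has no nowhere vanishing section, and Proposition 2 gives (a).

It remains to show that (d) fails if $\Lambda$ has a nowhere vanishing section $\lambda$ on $Z_x$. We can take $\lambda$ to be $C^\infty$. Put $\hat x:=\Pi x$ and $\ell(y):=\hat x^\top y/\|\hat x\|^2$. Since $Q'(w)w=2\hat x$ on $Z_x$, the functional $\ell$ vanishes on $\Lambda(w)$.

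First we perturb $Q$. On the open set $O:=\{v\in\ker A\mid\ell(Q(v))>0\}$, consider

$$P(v):=Q(v)-\ell(Q(v))\hat x$$

as a mapping into $\ker A^\top\cap\ker\ell$. Its zero set $\{tw\mid t>0,\ w\in Z_x\}$ is a submanifold diffeomorphic to $(0,\infty)\times Z_x$. It is clean, because $\ker P'(tw)=\ker Q'(w)\oplus\mathbb Rw$. The cokernel at $tw$ is $\Lambda(w)$. Put $\lambda(tw):=\lambda(w)$, and take $N\subset O$ and $\pi$ from Lemma 2.

Choose nonnegative $C^\infty$ functions $\chi_j$ with compact supports in $N$, such that the sets $\{\chi_j>0\}$ cover $N$. Define

$$h:=\sum_j\epsilon_j\chi_j\cdot(\lambda\circ\pi),$$

where $\epsilon_j>0$ is so small that the $j$th term has $C^j$ norm at most $2^{-j}$. Then $h$ is $C^\infty$ on $\ker A$, it vanishes with all its derivatives at $0\notin N$, and $\ell\circ h=0$. We claim that

$$Q(v)+h(v)\ne s\hat x\qquad\forall v\in\ker A,\ \forall s>0. \tag{12}$$

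Indeed, equality would imply $v\in O$ and $P(v)+h(v)=0$. Outside $N$, we have $h(v)=0\ne P(v)$. Inside $N$, the vector $h(v)$ is nonzero and orthogonal to $\operatorname{im}P'(\pi(v))$. Lemma 2 then forces $P(v)=0$, and thus $h(v)=0$, a contradiction.

Next we restore the linear part. Write $u=u_1+u_2$ with $u_1\perp\ker A$ and $u_2\in\ker A$, put $\xi:=A^+x$, and define

$$\tilde u:=u_1+\tfrac12A^+H[u,u],\qquad e:=\tilde u-\ell(Q(u_2))\xi,$$

$$F(u):=A\tilde u+\tfrac12\Pi H[u_2+e,u_2+e]+h(u_2).$$

Since $u_2+e=u+O(\|u\|^2)$, this $C^\infty$ mapping has the data $(A,H)$.

Suppose that $F(u)=sx$ with $s>0$. The component in $\operatorname{im}A$ gives $\tilde u=s\xi$. Hence $e=\theta\xi$ with $\theta:=s-\ell(Q(u_2))$. Applying $\ell$ to the equation gives

$$\theta=\theta\,\ell\big(H[\xi,u_2+\tfrac12e]\big).$$

For $u$ in a small neighborhood of $0$, the last factor has modulus less than $1$. Thus $\theta=0$ and $e=0$, so that $Q(u_2)+h(u_2)=s\hat x$. This contradicts (12). □

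If the second-order Taylor polynomial of $F$ is a gradient, as it is for Lagrange optimality systems, the criterion becomes explicit.

**Corollary 2** *Under the assumptions of Theorem 4, let $n=m$, and let $u\mapsto Au+\frac12H[u,u]$ be a gradient mapping. Then (a)–(d) hold if and only if $Z_x$ has a compact connected component with nonzero Euler characteristic.*

*Proof* Here $\ker A=\ker A^\top$, and $Q'(w)$ is symmetric. Hence $\Lambda$ is the tangent bundle of $Z_x$. By Hopf's theorem and its noncompact counterpart [12, Chapter 5], a connected manifold without boundary has a nowhere vanishing vector field exactly when it is noncompact or has Euler characteristic zero. □

Note that the mappings $F$ in (c) and (d) are not required to be gradients. As an illustration, take $A=0$ and $Q(s,v)=(s^2-\|v\|^2,-2sv)$ on $\mathbb R\times\mathbb R^k$, with $x=(-1,0)$. Then $Z_x=\{0\}\times\mathbb S^{k-1}$ is clean, and it contains no 2-regular direction if $k\ge2$. The data guarantee covering in the direction $x$ exactly when $k$ is odd.

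*Remark 1* Cleanness cannot be omitted in Theorem 4. For $A=0$, $Q(s,a,b)=(s^2,sb-a^2,ab)$, and $x=(1,0,0)$, we have $Z_x=\{\pm(1,0,0)\}$ and $\mu(Z_x)=0$. On the curve $s=1$, $b=a^2$, the last component of $Q$ equals $a^3$, so $Q$ has local degree $\pm1$ at $(1,0,0)$. Since $t^{-2}F(t\,\cdot)\to Q$ locally uniformly, (c) holds.

## 7 Discussions

We first compare our results with those using one direction, by returning to the example from the introduction.

*Example 3* Let $A=0$, and let $Q$ be given by (2). If $x\in\{0\}\times\mathbb R$ and $w=(a,b,r)\in Z_x$, then $a,b\in\mathbb Re$ for a unit vector $e$, and $(e,0)\in\Lambda(w)$. Thus $\mu(\{w\})=0$, and no direction in $Z_x$ is Gfrerer regular. In particular, [13, Corollary 2] applies with no such $x$, including $x=0$.

Now put $e(\theta):=(\cos\theta,\sin\theta,0)$, and consider the closed curve

$$W:=\{w(\theta)\mid\theta\in[0,\pi]\}\subset Z_0,\qquad w(\theta):=(\cos\theta\,e(\theta),\ \sin\theta\,e(\theta),\ 1).$$

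For $(\lambda',\lambda'')\in\Lambda(w(\theta))$, differentiation in $r$ gives $\lambda''=0$. Differentiation in $a$ and $b$ gives $a\times\lambda'=b\times\lambda'=0$. Hence $\Lambda(w(\theta))=\mathbb R(e(\theta),0)$.

Since $w(\pi)=w(0)$ and $e(\pi)=-e(0)$, every continuous selection of $\Lambda$ vanishes somewhere on $W$. By Proposition 2 and Corollary 1, every $C^2$ mapping with these data covers a neighborhood of $0$ with a square-root estimate. □

Next, we compare our results with topological ones. Near a regular zero of $Q$, Brouwer's theorem yields covering for every *continuous* mapping of the form $Q(u)+o(\|u\|^2)$. Arguments based on degree or non-extendability [9] likewise use only continuity and the size of the perturbation. Collective regularity behaves differently.

The construction below uses an obstruction that vanishes after suspension. The same mechanism is known to separate small from arbitrary deformations in coincidence theory, cf. [7].

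**Proposition 3** *There is a homogeneous quadratic mapping $Q:\mathbb R^n\to\mathbb R^m$ with the following properties:*

*(a) Every $C^2$ mapping $F(u)=Q(u)+o(\|u\|^2)$ covers a neighborhood of $0$ with a square-root estimate.*

*(b) There is a continuous mapping $F:\mathbb R^n\to\mathbb R^m$ with $F(u)=Q(u)+o(\|u\|^2)$ and $0\notin\operatorname{int}F(\mathbb R^n)$.*

*Proof* We use that $\pi_3(\mathbb S^2)\cong\mathbb Z$ is generated by the Hopf map, and that $\pi_4(\mathbb S^3)\cong\mathbb Z/2$, see [11, Section 4.2 and Corollary 4J.4].

*Step 1: A vector bundle.* Let

$$M:=\{b=(b_0,b_1,b_2)\in\mathbb R\times\mathbb C^2\mid b_0^2+|b_1|^4+|b_2|^2=1\}.$$

This is a 4-sphere, the union of the two discs $M_\pm:=M\cap\{\pm b_0\ge0\}$. With the quaternion $q:=b_1^2+b_2\mathbf j$, the matrix

$$G_b:=\frac12\begin{pmatrix}1+b_0&q\\ \bar q&1-b_0\end{pmatrix}$$

is a Hermitian projector of rank one for $b\in M$. Let $V\cong\mathbb R^{10}$ be the space of skew-Hermitian quaternionic $2\times2$ matrices. Then $T_b\xi:=G_b\xi G_b$ is an orthogonal projector of rank three on $V$. Its ranges form a vector bundle $E$ over $M$.

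Over $M_+$ and $M_-$, let $c_+$ and $c_-$ be the normalized first and second columns of $G_b$, respectively. The formula $\xi=c_\pm\xi_\pm c_\pm^*$, with purely imaginary quaternions $\xi_\pm$, trivializes $E$ over $M_\pm$. On the equator, $c_-=c_+q$, so $\xi_+=q\xi_-\bar q$.

The constant section $\xi_-=\mathbf i$ therefore corresponds on the equator to $\beta(b):=q\mathbf i\bar q\in\mathbb S^2$. This is the Hopf map preceded by a map of degree $\pm2$, so $\beta$ is not null-homotopic. All unit sections over $M_-$ are homotopic to each other. Consequently, $E$ has no nowhere vanishing section.

On the other hand, there is a continuous mapping $\vartheta$ on $M\times\mathbb R$ with

$$\vartheta(b,\eta)\in E_b\oplus\mathbb R,\qquad\|\vartheta(b,\eta)\|=1,\qquad\vartheta(b,\eta)=(0,\operatorname{sign}\eta)\ \text{ for }|\eta|\ge1. \tag{13}$$

To see this, prescribe $\vartheta=(\sqrt{1-\eta^2}\,\mathbf i,\eta)$ on $M_-\times[-1,1]$. Together with (13), this defines a mapping from the boundary of the 5-disc $M_+\times[-1,1]$ to $\mathbb S^3$. It represents the suspension of $\beta$, which is twice an element of $\pi_4(\mathbb S^3)$ and hence zero. So it extends over the disc.

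*Step 2: The quadratic mapping.* Consider the polynomial system

$$b_0^2+|b_1|^4+|b_2|^2-1=0,\qquad\xi-T_b\xi=0.$$

Its solution set is the total space of $E$, of dimension $7$. The first equation is regular. On $M\times V$, the derivative of the second has range $E_b^\perp$ at each solution, since $T_b^2=T_b$ implies $T_bT_b'T_b=0$. Its kernel thus has dimension $14-7=7$.

Restriction to the manifold defined by regular equations preserves kernels and identifies cokernels. Hence the solution set is clean, and its cokernel bundle is isomorphic to the pullback of $E$.

We lower the degree by introducing new variables through equations of the form $v_i-v_jv_l=0$. These equations are regular and define a graph. We obtain a polynomial mapping $p$ of degree at most two, whose zero set is clean and diffeomorphic to $E$, with the same cokernel bundle. Put

$$Q(s,v,r):=\big(s^2p(v/s),\ sr\big),\qquad x:=(0,1),$$

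where the first component is understood as a homogeneous quadratic polynomial. Direct differentiation gives

$$\Lambda(s,sv,r)=\ker p'(v)^\top\times\{0\}\qquad\text{if }s\ne0,\ p(v)=0. \tag{14}$$

Let $W\subset Z_0$ consist of the points $(1,v,0)$, where $v$ runs through the zero section of $E$. Then $W\cong M$ and $\Lambda|_W\cong E$. Proposition 2 and Corollary 1, applied with the value $0$, prove (a).

*Step 3: The continuous remainder.* The zero set of $P:=Q-x$ is

$$Z_x=\{(s,sv,1/s)\mid s\ne0,\ p(v)=0\}.$$

By (14) and a dimension count, it is clean, and $\Lambda|_{Z_x}$ is a pullback of $E$. Thus (13) gives continuous unit vectors $\vartheta(w,\eta)\in\Lambda(w)\oplus\mathbb Rx$ on $Z_x\times\mathbb R$, equal to $(\operatorname{sign}\eta)x$ for $|\eta|\ge1$.

Take $N$ and $\pi$ from Lemma 2. For $u\in N$, decompose orthogonally

$$P(u)=\nu(u)+\eta(u)x+\omega(u),\qquad\omega(u)\in\Lambda(\pi(u)),\quad\nu(u)\perp\Lambda(\pi(u))\oplus\mathbb Rx.$$

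By Lemma 2, the sum $\nu+\eta x$ vanishes only on $Z_x$.

Given $\theta>0$, choose continuous $\chi,\chi_0:\mathbb R^n\to[0,1]$ such that $\operatorname{supp}\chi\subset N\cap\{\|P\|<\theta\}$, $\chi_0=1$ on $Z_x$, and $\chi=1$ wherever $\chi_0>0$. Define

$$h_\theta:=\chi\cdot\left(\theta\,\vartheta\Big(\pi,\frac{\eta}{\|\nu+\eta x\|+\chi_0}\Big)-\eta x-\omega\right)$$

on $N$, and $h_\theta:=0$ elsewhere. This mapping is continuous, and $\|h_\theta\|\le2\theta$.

We claim that $P+h_\theta$ has no zero. A zero would lie in $N$ and satisfy $\nu=0$. If $\chi=1$ there, then $P+h_\theta=\theta\vartheta\ne0$. Otherwise $\chi_0=0$ and $\eta\ne0$, so that

$$x^\top(P+h_\theta)=(1-\chi)\eta+\chi\theta\operatorname{sign}\eta\ne0.$$

Finally, let $t_j:=2^{-j}$ and $\theta_j:=t_j/10$ for $j\ge1$, and put

$$F(u):=Q(u)+\sum_jt_j^2h_{\theta_j}(u/t_j).$$

The series converges uniformly. Its $j$th term vanishes outside $U_j:=\{u\mid\|Q(u)-t_j^2x\|<\theta_jt_j^2\}$, and these sets are disjoint. On $U_j$, we have $\|Q(u)\|\ge t_j^2/2$ and $\|F(u)-Q(u)\|\le4\theta_j\|Q(u)\|$. Hence $F(u)=Q(u)+o(\|u\|^2)$.

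Moreover, $0<\|F(u)-t_j^2x\|\le3\theta_jt_j^2$ on $U_j$, while $F=Q$ outside these sets. So $F$ omits all the points $t_j^2x$, which proves (b). □
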